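# One Looped Transformer Block of Width d + O(1) Is Universally Consistent at Every Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Bose and Das argue that Euclidean and hyperbolic Transformers are universally consistent by combining an approximation theorem for arbitrarily many blocks with the parameter count of a single block. Both apply to one model only if a single block is repeated with tied weights. We determine, up to an additive constant, how wide that block must be. For tokens of dimension $d$, one attention head of size one and $d+3$ ReLU neurons give strong universal consistency in Euclidean space. At every negative curvature, $d+91$ neurons suffice. With fewer than $d-3$ neurons, no training procedure is universally consistent. The bounds hold for every sequence length, and the networks use no extra coordinates, input layer or readout layer. The best earlier bound we know for a looped Transformer is $49d+25$ neurons acting on $17d+9$ Euclidean coordinates.

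## I. Introduction

A learning rule is universally consistent if its risk tends to the smallest possible risk under every data distribution. Ghosh, Bose and Das [1] study this property for the Hyperbolic Transformer (HyT), whose residual connections are Möbius additions. Their blocks have two heads of size one and four feed-forward neurons. Their approximation step [1, Lemma 8] uses arbitrarily many blocks, while their capacity estimate [1, Lemma 5] counts the parameters of one.

This suggests a much stronger statement than the consistency of deep stacks: perhaps one small block, applied repeatedly, is enough. We show that this is true of their block for scalar tokens and false for $d\ge9$, and we find the width that makes it true in general. There are two obstacles.

**Looping in Place.** The input fills all $d\times t$ entries of the state, and so must the output. No coordinate is free to hold a clock, a lookup table or a message from another token. Our Euclidean construction therefore stores the input in the *times* at which entries are reset, and attention alters those times.

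**The Role of Curvature.** Möbius addition is nearly Euclidean at small scales. However, shrinking the input, accessing its coordinates and enlarging the output are three different operations of rank about $d$, and $d+O(1)$ neurons appear to pay for only one. We obtain the enlargement from the geometry: a trip toward the boundary and back amplifies all transverse coordinates at once.

**Our Contributions**

- One looped Euclidean block of width $d+3$ is strongly universally consistent. Thus four neurons suffice for any number of scalar tokens.
- Width $d+91$ suffices at every curvature.
- With $h$ heads of size $s$, width at least $d-hs-2$ is necessary.

## II. Related Works

**Untied Networks.** Yun et al. [2] proved universal approximation for Euclidean Transformers with two heads of size one and four neurons per block. Lin and Jegelka [3] showed that one neuron per layer suffices for residual networks. In both results the number of distinct weights grows with the accuracy.

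**Looped Networks.** Zhang, Lu and Zhao [4] obtained universality by iterating a ReLU network of width $69d+48$ and depth five on $5d+5$ coordinates. A construction in [5] has width $24d+42$ and depth six on $4d+10$ coordinates. Closest to our work, Xu and Sato [6] approximate continuous permutation-equivariant sequence maps with one looped Transformer block. It has two heads, width $49d+25$ and embedding dimension $17d+9$.

These constructions are Euclidean and use affine input and output maps. They also give approximation rates, which we do not. Tian and Shen [7] study statistical gains from looping under parameter budgets. Marcotte and Bruna [8] interpolate finite data with two frozen attention blocks, whose order and step sizes depend on the data.

**Ideas We Borrow.** The plan of quantizing, computing a contextual code and looking up the answer comes from [2]. Storing a table in one real weight goes back at least to [9], and running programs by piecewise affine maps is studied in [10]. We encode a set by a sum of powers as in [11]. Our scalar system is a globally coupled map in the sense of [12], and computing with event times is familiar from spiking networks [13]. The passage from approximation to consistency follows the standard sieve argument [14, Ch. 10].

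## III. Preliminaries

**Möbius Addition.** For $c\ge0$, let $\mathbb D_c^d=\{x\in\mathbb R^d:c\|x\|^2<1\}$. As in [1], [15], put
$$x\oplus b=\frac{(1+2c\langle x,b\rangle+c\|b\|^2)x+(1-c\|x\|^2)b}{Q},\qquad Q=1+2c\langle x,b\rangle+c^2\|x\|^2\|b\|^2.$$
Let $\exp_0z=\tanh(\sqrt c\|z\|)\,z/(\sqrt c\|z\|)$, with inverse $\log_0$. Both maps are the identity when $c=0$. The *radius* of $x$ is $\operatorname{rad}x=\|\log_0x\|$.

These operations commute with rotations, and rescaling reduces every $c>0$ to $c=1$. For parallel $u,v$ we have $\exp_0u\oplus\exp_0v=\exp_0(u+v)$. Hence the case $d=1$ is Euclidean in logarithmic coordinates.

**Three Identities.** For $c=1$, direct expansion gives
$$x\oplus b=x+(1-\|x\|^2)(b+\|b\|^2x)/Q,\tag{III.1}$$
$$\cosh^2\operatorname{rad}(x\oplus b)=Q\cosh^2(\operatorname{rad}x)\cosh^2(\operatorname{rad}b),\tag{III.2}$$
$$x\oplus b=\frac{P+\|P\|^2x}{q+\|P\|^2},\qquad P=\frac{x+b}{1-\|x\|^2},\quad q=\frac{1-\|b\|^2}{1-\|x\|^2}.\tag{III.3}$$
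Identity (III.2) implies $|\operatorname{rad}(x\oplus b)-\operatorname{rad}b|\le\operatorname{rad}x$. If one of $x,b$ has large radius $\lambda$ and the other has small norm $\delta$, taking logarithms in (III.2) gives
$$\operatorname{rad}(x\oplus b)=\lambda+\langle x,b\rangle+O(\delta^2+e^{-2\lambda}).\tag{III.4}$$

## IV. Proposed Architecture

Let $X\in\mathbb D_c^{d\times t}$ and $Z=\log_0X$, with operations acting on columns. The HyT block $\mathcal B$ with $h$ heads of size $s$ and width $r$ is
$$X'=X\oplus\exp_0\Big[\sum_{i=1}^hU_f^iU_v^iZ\operatorname{softmax}\big((U_k^iZ)^\top U_q^iZ\big)\Big],$$
$$\mathcal B(X)=\Big(X'\oplus\exp_0\big[U_2\operatorname{ReLU}(U_1\log_0X'+l_1\mathbf1^\top)\big]\Big)\oplus\exp_0(l_2\mathbf1^\top).$$
Here $U_f^i\in\mathbb R^{d\times s}$ and $U_2\in\mathbb R^{d\times r}$. This is the block of [1], read so that the dimensions match: $l_1\in\mathbb R^r$ sits inside the ReLU, and the final logarithm follows the last block. The *looped class* is
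$$\mathcal L^{h,s,r}=\{X\mapsto\log_0\mathcal B^L(X\oplus E):\ \mathcal B\text{ a block},\ E\in\mathbb D_c^{d\times t},\ L\ge1\}.$$

Our constructions use one head with $U_k=U_q=0$. It adds $\exp_0\big(u\sum_j\langle v,z_j\rangle\big)$ to every token, for vectors $u,v$ of our choice.

## V. Theoretical Analyses

Fix $c,d,t$. We observe $n$ independent pairs $(X_i,Y_i)$ from a distribution $\rho$ with $\mathbb E\|\log_0Y\|^2<\infty$. The risk $\mathcal E(f)=\mathbb E\|f(X)-\log_0Y\|^2$ is minimized by $f_\rho=\mathbb E[\log_0Y\mid X]$. Estimators $f_n$ are *strongly universally consistent* if $\mathcal E(f_n)\to\mathcal E(f_\rho)$ almost surely for every such $\rho$.

Let $\pi_M$ project each column onto the Euclidean ball of radius $M$. Let $\mathcal F_n$ consist of the maps $\pi_Mf$, with $f\in\mathcal L^{h,s,r}$, such that:

- $L\le n$, and $M\le1+\log n$ is a positive integer;
- all weights and all entries of $\log_0E$ are fractions with numerator and denominator at most $n$ in absolute value.

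Let $f_n$ minimize the empirical risk over this finite set.

**Theorem V.1.** *Let $c\ge0$ and $d,t,h,s\ge1$.*

1. *If $c=0$ or $d=1$, then $f_n$ is strongly universally consistent for every $r\ge d+3$.*
2. *For all $c$ and $d$, the same holds for every $r\ge d+91$.*
3. *There is a noiseless distribution under which the zero predictor has risk $t$, and every member of $\mathcal L^{h,s,r}$, with or without truncation by $\pi_M$, has excess risk at least $t\big(1-(hs+r+2)/d\big)$.*

**Remark V.1.** The looped block $(h,s,r)=(2,1,4)$ of [1] is therefore universally consistent for $d=1$ and cannot be for $d\ge9$. At $d=128$, the dimension used in the experiments of [1], it can be forced to incur $15/16$ of the risk of predicting zero.

Call a class *dense in measure* if, for every probability measure $\mu$ on inputs, every bounded continuous $f$ and every $\varepsilon>0$, some member is within $\varepsilon$ of $f$ outside a set of measure $\varepsilon$. The main work is to prove this property. In doing so we freely discard sets of arbitrarily small measure.

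**Remark V.2.** A class that is dense in measure shatters every finite set of inputs. So for $d=1$ the class of [1] has infinite pseudo-dimension even with tied weights, and [1, Lemma 5] cannot hold at unrestricted depth. This is why we use $\mathcal F_n$. Our proofs use no result of [1].

### A. Four Neurons for Any Number of Scalars

**Lemma 1.** *For $c=0$, the class $\mathcal L^{1,1,d+3}$ is dense in measure.*

Each entry of the state will circle a track until it is reset, at a time that encodes its input. It then follows a stored sequence of positions, called the tape. What it sees of the other entries during a reset determines when it is next reset.

*Proof.* **Step 1: Reduction to coupled scalars.** Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with four kinks and a piece of slope one. Then $\phi(x)-x$ is a constant plus a combination of four ReLUs, each facing away from that piece. The cyclic shift minus the identity has rank $d-1$, so it costs $d-1$ neurons on a bounded set. Thus a residual layer of width $d+3$ computes
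$$z\mapsto(z_2,\dots,z_d,\phi(z_1)).$$
Let attention add $\kappa$ times the sum of all entries to the first row.

Number the $D=dt$ entries row by row. One *step*, consisting of $d$ applications of the block, acts by
$$x_i(k+1)=\phi\big(x_i(k)+\kappa\xi_i(k)\big),\qquad \xi_i(k)=\sum_{j=1}^Dx_j(k+\chi_{ij}).\tag{V.1}$$
Here $\chi_{ij}=1$ if the row of $j$ precedes that of $i$, and $\chi_{ij}=0$ otherwise.

We may assume that all input entries $z_i$ and target entries lie in $[-R,R]$. Choose a small mesh $\Delta$ and offsets with $o_1>R$ and $o_{i+1}>o_i+2R+\Delta$. Put
$$b_i=(o_i-z_i)/\Delta,\qquad \tau_i=\lceil b_i\rceil.$$
For generic offsets, almost surely no $b_i$ is an integer. Restrict to a compact set of such inputs. Then $1\le\tau_1<\dots<\tau_D$, and $\tau$ takes finitely many values and determines each input entry to within $\Delta$. It suffices to approximate an arbitrary $[-R,R]^D$-valued function of $\tau$.

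For a large integer $m$, put $\delta=2R/(m-2)$ and change units by $z=-R+\delta x$. This preserves the form of the block, since the constant created in the attention sum can be absorbed into $\phi$. Round the targets to integers $y_i(\tau)\in\{0,\dots,m-2\}$.

**Step 2: Counters.** Let $\omega=K^{-1/2}$. We send $K\to\infty$ after all other choices, and all estimates are uniform over the retained inputs. Define
$$\phi(x)=\begin{cases}m-2+\omega+\omega\delta(x+1)/\Delta,&x\le-1,\\ x+m-1+\omega,&-1\le x\le\alpha,\\ \theta-Kx,&\alpha\le x\le\beta,\\ x-1,&\beta\le x\le m-1,\\ m-2,&x\ge m-1.\end{cases}$$
Below we choose $\theta=O(1)$ and $\kappa=o(\omega)$. Continuity determines $\alpha,\beta=O(1/K)$. All entries, and hence all $\xi_i(k)$, stay bounded as $K\to\infty$.

Call time $\nu m+\ell$, where $0\le\ell<m$, *phase $\ell$ of lap $\nu$*. An entry *ends a lap with counter $b$* if its value at phase $m-1$ is $-\omega(b+o(1))$, where $b>0$ is not an integer. Its next value is then $m-1-\omega(b-1+o(1))$.

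If $b>1$, it descends by unit steps and ends the next lap with counter $b-1$. If $b<1$, the constant branch sends it exactly to $m-2$ at phase 1. We call this a *reset*. So an entry ending lap $\nu$ with counter $b$ is reset in lap $\nu+\lceil b\rceil$. Through the end of that lap it is *idle*: its value at phase $\ell$ is $m-1-\ell+o(1)$.

Take the positional encoding $E_i=-o_i-R-\delta-\Delta$ in the original units. The first branch sends entry $i$ to $m-2-\omega(b_i+o(1))$ at time 1. Its first reset is therefore in lap $\tau_i$.

**Step 3: The tape.** A *tape* $a_1,\dots,a_N$ consists of $J$ words of length $m$ over $\{0,\dots,m-2\}$, so $N=Jm$. We require that each positive letter $a$ be followed by $a-1$, and that $a_{N-1}=a_N=0$. Put $a_0=0$.

We claim that $\theta$ and $\kappa$ can be chosen with the following effect. An entry $i$ reset in lap $\nu$ follows the tape, with error $o(1)$, during laps $\nu+1,\dots,\nu+J$. Moreover, if its *reading*
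$$\hat p=\sum_{\ell=1}^{m-1}\xi_i(\nu m+\ell)$$
equals $p+o(1)$ for a positive integer $p$, then its next reset is in lap
$$\nu+J+p.\tag{V.2}$$

To prove this, put $u_N=\omega/2$ and define backward
$$u_k=u_{k+1}\ \text{ if }a_k>0,\qquad u_k=(\theta-a_{k+1}-u_{k+1})/K\ \text{ if }a_k=0.$$
For $k<N$, the number $u_k$ is affine in $\theta$ with coefficients $O(1/K)$. Since $Ku_0=\theta-a_1-u_1$, some $\theta=a_1+O(1/K)$ gives $u_0=0$.

The steep branch has image $[-1+o(1),m-1+o(1)]$. So if $k<N$ and $a_k=0$, then $u_k$ lies in $[\alpha,\beta]$, at distance at least $1/(2K)$ from its ends. It follows that $(a_k+u_k)_k$ is the $\phi$-orbit of $0$.

Let $q$ be the number of zeros among $a_0,\dots,a_{N-1}$, and put $\kappa=-\omega(-K)^{-q}$. Write the argument of $\phi$ at time $(\nu+1)m-1+k$ as $a_k+u_k+v_k$. The reset erased all earlier perturbations, so $v_0=\kappa\hat p$. While the entry uses the same branches as the orbit,
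$$v_{k+1}=v_k+O(\kappa)\ \text{ if }a_k>0,\qquad v_{k+1}=-Kv_k+O(\kappa)\ \text{ if }a_k=0.$$
Inductively $v_k=O(\omega/K)$ for $k<N$, so the branches do agree. Only $v_0$ is amplified $q$ times, whence $v_N=-\omega(\hat p+o(1))$. The entry ends the tape with counter $p-\frac12$, which proves the claim.

**Step 4: Two rounds of communication.** Choose an integer $A$ exceeding every possible $\tau_D$, and put
$$\sigma_i=\tau_i+A\sum_{j<i}2^{\tau_i-\tau_j}.$$
Division by $A$ and binary expansion recover all of $\tau$ from $\sigma_D$. Choose an integer $B$ exceeding every possible $\sigma_i+D$. Let $H=\binom{m-1}2$, and define
$$G(k)=A2^k\quad(1\le k<A),\qquad G(lH+k)=(2B)^l(k+B)\quad(1\le l<D,\ |k|<B),$$
with $G=0$ elsewhere. The values of $G$ are bounded independently of $m$. Take $m$ so large that $H>A+2B$ and $m\ge2\max G+2$.

For $k\le DH$, let word $k$ of the tape consist of $0,0$, then $G(k)$ copies of $1,0$, then zeros. Up to $o(1)$, entry $j$ contributes to the reading of entry $i$:

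- $H$, if $j=i$;
- $H+\chi_{ij}$, if $j$ is idle and is not reset in that lap;
- $G(k)$, if $j$ is following word $k<DH$.

At the first reset of $i$, the entries $j>i$ are idle and have $\chi_{ij}=0$. Each $j<i$ is following word $\tau_i-\tau_j$. By (V.2), the second reset of $i$ is in lap
$$\tau_i'=\sigma_i+J+(D-i+1)H.$$
These resets come in reverse order, after all entries have finished their first tape.

At the second reset of $i$, the entries $j<i$ are therefore idle, and entry $i+l$ is following word $lH+\sigma_i-\sigma_{i+l}$. The third reset is in lap $2J+(D+1)H+\gamma_i(\tau)$, where
$$\gamma_i(\tau)=\sigma_i+\sum_j\chi_{ij}+\sum_{l=1}^{D-i}(2B)^l(\sigma_i-\sigma_{i+l}+B)<(2B)^D.$$
This is a base-$2B$ expansion with $D-i+1$ digits, all nonzero. It determines $i$, then $\sigma_i$, then $\sigma_D$, and hence $\tau$. So $(i,\tau)\mapsto\gamma_i(\tau)$ is injective.

**Step 5: Output.** Put $J=DH+(2B)^D$. Let word $J-\gamma_i(\tau)$ start at $y_i(\tau)$, descend to zero and stay there. Fill unused words with zeros. By injectivity, this defines a tape.

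At phase 0 of lap $3J+(D+1)H$, every entry $i$ is starting word $J-\gamma_i(\tau)$. Its value is $y_i(\tau)+o(1)$, and we stop the loop there. ∎

**Remark V.3.** The outputs stay in $[-R-\delta,R+2\delta]$ for all inputs in $[-R,R]^D$. For compactly supported $\mu$, the approximation therefore also holds in every $L^p(\mu)$ with $p<\infty$, without truncation.

### B. A Program with a Fixed Halting Time

The hyperbolic construction can enlarge its output only once, so it needs a program that halts. Let $d\ge2$. Write vectors as $u=(a,w)$ with $w\in\mathbb R^{d-1}$, and put
$$Su=(0,w_2,\dots,w_{d-1},w_1),\qquad V=\operatorname{span}(e_1,e_d).$$
A *slab* is the set of vectors whose first coordinate lies in a given compact interval. One *tick* updates the tokens $u_j=(a^{(j)},w^{(j)})$ by
$$u_j\leftarrow(S+\Psi)(\tilde u_j),\qquad \tilde u_j=u_j+\kappa\xi e_1,\qquad \xi=\sum_{i=1}^t\langle\mathbf1,w^{(i)}\rangle.\tag{V.3}$$

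**Lemma 2.** *Let $\mu$ be a probability measure on $C_1\times\dots\times C_t$, where the $C_j\subset\mathbb R^d$ are disjoint and compact. Let $f$ be bounded and measurable, and let $\varepsilon>0$. There are a compact set $\mathcal K$ with $\mu(\mathcal K)>1-\varepsilon$, a $V$-valued map $\Psi$ that is affine on each of 24 disjoint slabs, and numbers $\kappa,a^*,T$ such that, in $T$ ticks from any $Z\in\mathcal K$:*

1. *$\Psi$ is evaluated only in the interiors of the slabs;*
2. *at the end, $\|\tilde u_j-a^*e_1-f_j(Z)\|<\varepsilon$ for every $j$;*
3. *every final first coordinate exceeds every earlier one, over all tokens and all $Z\in\mathcal K$.*

*Proof.* By Lusin's theorem we may assume that $f$ is continuous on a compact set of inputs. Applying one increasing affine change of units to all coordinates preserves the form of (V.3). After such a change and a further restriction to a compact set $\mathcal K$, we may assume the following:

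- all input entries are nonintegers in $(0,N)$, for some integer $N$;
- no unit grid cell meets two different sets $C_j$;
- up to an arbitrarily small error in the original units, $f$ depends only on the cells of the tokens.

**The program.** Give each token a *mode*, initially 0. An instruction overwrites $(a,w_1)$ and then rotates $w$ once in each tick of its duration. Put $\ell=d-1$, so that $\ell$ ticks restore the order of $w$. The constants $\Omega,W,G,p,\theta$ and the affine function $k$ are specified below, and $\delta>0$ is the desired accuracy.

| Mode | Test | New $(a,w_1)$ | Ticks | Next |
|---|---|---|---|---|
| 0 | $a>0$ | $(a-1,\ w_1+N)$ | $\ell$ | 0 |
| 0 | $-1<a<0$ | $(w_1,\ -\Omega)$ | 1 | 0 |
| 0 | $a<-1$ | $(a+\Omega-\frac12,\ 1)$ | $\ell$ | 1 |
| 1 | $a>0$ | $(a-1,\ 2w_1)$ | $\ell$ | 1 |
| 1 | $a<0$ | $(a,\ w_1)$ | $W$ | 2 |
| 2 | none | $(0,\ w_1)$ | 1 | 3 |
| 3 | none | $(2Gk-\frac12,\ w_1)$ | $W-1$ | 4 |
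| 4 | none | $(a,\ \theta)$ | $\ell$ | 5 |
| 5 | $a>0$ | $(2w_1,\ a-1)$ | $\ell$ | 6 |
| 5 | $a<0$ | $(4w_1,\ -\Omega)$ | $\ell$ | 7 |
| 6 | $a<1$ | $(w_1,\ a)$ | $\ell$ | 5 |
| 6 | $a>1$ | $(w_1,\ a-1)$ | $\ell$ | 5 |
| 7 | $0<a<1$ | $(4a,\ w_1)$ | 1 | 7 |
| 7 | $1<a<2$ | $(4a-4,\ w_1+\delta)$ | 1 | 7 |
| 7 | $2<a<3$ | $(4a-8,\ w_1)$ | $p$ | 7 |
| 7 | $3<a<4$ | $(\Omega(2a-7),\ w_1)$ | 1 | halt |

We first analyze the ideal run, in which there is no perturbation $\kappa\xi$ and mode 3 may read $\xi$ directly.

**Encoding.** If token $j$ starts at $z$, put $n_j=\sum_{i=1}^dN^{d+1-i}\lceil z_i\rceil$. This integer determines its cell, and hence also $j$. Choose $\Omega$ larger than every $n_j+1$ and the absolute value of every target entry.

The first two instructions fold the coordinates into one another until $a=n_j-\Omega$ and every entry of $w$ is $-\Omega$. The third instruction and mode 1 then produce $w_1=2^{n_j}$. Let $W$ be a multiple of $\ell$ that exceeds the longest time needed for this by at least two.

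Whenever a token executes mode 3, all tokens have finished doubling and none has executed mode 4. For a large integer $\Lambda$, define its *key* by
$$k=\xi+\Lambda\langle\mathbf1,w\rangle+(t+\Lambda)(\ell-1)\Omega=\sum_i2^{n_i}+\Lambda2^{n_j}.$$
The $n_i$ are distinct, so the key determines $j$ and the cells of all tokens.

**Lookup.** Let $\theta\in(0,1)$ be irrational. Modes 5 and 6 double it modulo one $2Gk$ times. Mode 7 then reads its base-4 digits from position $Gk+1$, with all entries of $w$ initially $-\Omega$. Each key thus owns a segment of $G$ digits.

Mode 7 starts after $T_k+4\ell Gk$ ticks, where $T_k$ does not depend on $G,p,\theta$. Let $\bar T$ and $\bar k$ be the largest values of $T_k$ and $k$. Put
$$p=8\ell\bar k,\qquad G_0=\ell\lceil2\Omega/\delta\rceil,\qquad T=\bar T+4\ell G\bar k+G_0+1.$$
Fill each segment in this order:

1. At most $G/2+\bar T+p$ digits from $\{0,2\}$ wait until $T-G_0-1$ ticks have elapsed.
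2. Then $G_0$ digits from $\{0,1\}$ raise each entry of $w$ to within $\delta$ of the target for its final position.
3. The digit 3 halts the token.
4. A number of further digits, independent of $G$, places the final $a$ within $\delta$ of its target.

These digits fit when $G$ is large. Every token halts after exactly $T$ ticks, and by compactness all tests hold with a uniform margin.

**Removing the modes.** Choose $M$ with $|a|<M/4$ in all ideal runs, and an integer $P$ exceeding all durations. Regard halting as mode 8. If a token will execute mode $i$ after $v$ more ticks of waiting, store its first coordinate as $a+M(iP+v)$.

The 16 instructions now occupy 16 disjoint slabs. Waiting for modes $0,\dots,7$ occupies eight more, on which the update subtracts $M$ from the first coordinate and rotates $w$. Every update is $S$ plus a $V$-valued affine map. With $a^*=8MP$, the ideal run has properties 1–3.

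Finally, restore the perturbation $\kappa\xi$. Mode 2 sets $a=0$, so mode 3 receives exactly $a=\kappa\xi$ and can compute $\xi=a/\kappa$. All other instructions are independent of $\kappa$. By induction over the $T$ ticks, the perturbed run converges uniformly to the ideal run as $\kappa\to0$. A small $\kappa>0$ completes the proof. ∎

### C. Curvature as an Amplifier

**Lemma 3.** *Let $A$ be linear, and let $\psi$ be $V$-valued and affine on each of $k$ disjoint slabs. On any bounded part of these slabs, $Az+\psi(z)$ equals $U_2\operatorname{ReLU}(U_1z+l_1)$ for a layer of width $d+1+3k$.*

*Proof.* The map $A$ needs $d$ neurons with large biases, and one constant neuron to cancel those biases. Choose a threshold $b$ just to the left of each slab. For an affine function $\ell$ and large $M$, on the bounded set in question,
$$\ell(z)\mathbf1_{z_1>b}=\operatorname{ReLU}(M(z_1-b)+\ell(z))-\operatorname{ReLU}(M(z_1-b)).$$
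The two coordinates of each change in $\psi$ share the last neuron, so each slab costs three. ∎

For a unit vector $\nu$, a real number $\alpha$ and a vector $\eta\perp\nu$, put
$$H_\nu(\alpha,\eta)=\nu-\frac{\beta\nu-\eta}{\beta^2+\|\eta\|^2},\qquad \beta=\frac{1+e^{2\alpha}}2.$$
Inversion maps the half-space $\beta>\frac12$ onto the unit ball centered at $\nu$. So $H_\nu$ is a homeomorphism onto $\mathbb D_1^d$. Near zero, $H_\nu(\alpha,\eta)=\alpha\nu+\eta+O(\alpha^2+\|\eta\|^2)$.

**Lemma 4.** *Let $c=1$, $z=\lambda\nu$ and $v=\alpha\nu+(\lambda\operatorname{sech}^2\lambda)\eta$. Uniformly for bounded $(\alpha,\eta)$, as $\lambda\to\infty$,*
$$\exp_0z\oplus\exp_0(v-z)=H_\nu(\alpha,\eta)+O(e^{-2\lambda}+\|\eta\|/\lambda).$$

*Proof.* We have $\|v-z\|=\lambda-\alpha+O(\lambda e^{-4\lambda})$, and hence
$$\exp_0(v-z)=-\tanh(\lambda-\alpha)\,\nu+(1+O(1/\lambda))(\operatorname{sech}^2\lambda)\,\eta+O(e^{-4\lambda}).$$
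In (III.3) this gives $P=(\beta-1)\nu+\eta$, $q=2\beta-1$ and $x=\nu$, each up to the stated error. Substitution gives $H_\nu$. ∎

**Lemma 5.** *For $c>0$ and $d\ge2$, the class $\mathcal L^{1,1,d+91}$ is dense in measure.*

*Proof.* **The program.** Take $c=1$, and assume that input tokens have radius at most $R>0$. Choose $E_j$ of radius $3jR$. The columns of $Z=\log_0(X\oplus E)$ then lie in disjoint compact shells that avoid zero.

By Fubini's theorem, almost every hyperplane through zero has measure zero for each column. After rotating and discarding a small set, we may assume that all first coordinates are bounded away from zero.

The map $\Phi(a,w)=\log_0H_{e_1}\big(a,-a(0,w)\big)$ is continuous and has dense image. Choose a measurable $\tilde f$, with finitely many values, such that $\Phi(\tilde f_j(Z))$ is close to the $j$th target column. Apply Lemma 2 to $\tilde f$. It remains to simulate (V.3) and then apply $\Phi$.

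**The block.** With the program fixed, let $\lambda\to\infty$. Put
$$\zeta=\sqrt\lambda\operatorname{sech}^2\lambda,\qquad \gamma=\tfrac12\operatorname{sech}^2\lambda,$$
and define $\lambda^*>\lambda$ by $\lambda^*\operatorname{sech}^2\lambda^*=2\zeta$. Then $\lambda^*=\lambda+\frac14\log\lambda+O(1)$. The quantities $\gamma$, $e^{-2\lambda}$ and $\lambda^2\zeta^2$ are all $o(\zeta)$.

Set $l_2=0$. Let attention add $\exp_0(\vartheta e_1)$, where $\vartheta$ is $\kappa/(2\lambda)$ times the sum of logarithmic coordinates $2,\dots,d$ over all tokens. Let the feed-forward layer add $\exp_0g(z)$, where
$$g(z)=-(1-\zeta)z+\gamma Sz+\psi(z).$$
Write $\hat z=\big((z_1-\lambda)/\zeta,\ (z_2,\dots,z_d)/(2\lambda\zeta)\big)$, and define $\psi$ as follows.

| Role | Range of $z_1$ | Slabs | $\psi(z)$ |
|---|---|---|---|
| input | two fixed intervals avoiding 0 | 2 | $0$ |
| first departure | $O(\zeta)$ | 1 | $(\lambda+(1-\zeta)z_1)e_1$ |
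| departure | $\zeta(\lambda+a)$, $a$ not final | 1 | $(\lambda-\zeta\lambda+(1-\zeta)z_1)e_1$ |
| last departure | $\zeta(\lambda+a)$, $a$ final | 1 | $(\lambda^*-\zeta\lambda+(1-\zeta)z_1)e_1$ |
| return | $\hat z$ in a slab of $\Psi$ | 24 | $\zeta\Psi_1(\hat z)e_1+2\gamma\lambda\zeta\,\Psi_d(\hat z)e_d$ |
| output | $\lambda^*+O(\zeta)$ | 1 | $((z_1-\lambda^*)/\zeta-a^*)e_1$ |

Each range includes a fixed margin, in its own units, around the values taken by the program. For large $\lambda$ the 30 slabs are disjoint; the third and fourth rows are separated by property 3 of Lemma 2. Lemma 3 realizes $g$ on their intersection with $\{\|z\|\le2\lambda\}$, using $d+91$ neurons.

We follow $2T+3$ applications of this block. That number is fixed, and all estimates are uniform on $\mathcal K$.

**Input.** Attention changes the input by $o(1)$. Since parallel vectors add exactly and $\gamma=o(\zeta)$, the first application sends $\exp_0u$ to $\zeta u+o(\zeta)$.

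**Departure.** For $\Lambda\in\{\lambda,\lambda^*\}$, say that $x$ *carries $(a,w)$ at radius $\Lambda$* if
$$x=e_1+2\zeta(0,w)+o(\zeta),\qquad \operatorname{rad}x=\Lambda+\zeta a+o(\zeta).$$
In that case $x/\|x\|$ has first coordinate $1-O(\zeta^2)$, so
$$\log_0x=\big(\Lambda+\zeta a+o(\zeta),\ 2\Lambda\zeta(w+o(1))\big).\tag{V.4}$$

Suppose the tokens have the form $x=\zeta(\sigma+a,w)+o(\zeta)$, with $\sigma=0$ at the first departure and $\sigma=\lambda$ later. Attention changes them by $o(\zeta)$. The vector $g$ has first coordinate $\Lambda-\zeta\sigma$ and other coordinates $O(\zeta)$, so $\exp_0g=e_1+o(\zeta)$. Also
$$x\oplus e_1=e_1+2(x-x_1e_1)+O(\|x\|^2).$$
Together with (III.4), this shows that the new token carries $(a,w)$ at radius $\Lambda$.

**Attention far from the origin.** If each token carries $u_j$ at radius $\Lambda$, then (V.4) gives $\vartheta=\zeta\kappa\xi+o(\zeta)$. By (III.1) and (III.4), after attention each token carries $\tilde u_j$.

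**Return.** At radius $\lambda$, (V.4) gives $\hat z=\tilde u_j+o(1)$. Write $(a^+,w^+)=(S+\Psi)(\hat z)$. Then
$$v:=g(z)+z=\zeta z+\zeta a^+e_1+\zeta^2\sqrt\lambda\,(0,w^+).$$
Apply Lemma 4 with $\nu=z/\|z\|=e_1+O(\zeta)$. The component of $v$ orthogonal to $\nu$ is $\zeta^2\sqrt\lambda\,(0,w^+)+O(\zeta^2)$, while $\|z\|\operatorname{sech}^2\|z\|\sim\zeta\sqrt\lambda$. Hence
$$\alpha=\zeta(\lambda+a^+)+o(\zeta),\qquad \eta=\zeta(0,w^+)+o(\zeta).$$
The new token is $\zeta(\lambda+a^+,w^+)+o(\zeta)$, ready for the next departure. So a departure and a return perform one tick with error $o(1)$. The margins and induction extend this to all $T$ ticks.

**Output.** After the last departure and attention, a token carries $\tilde u_j=(a^*+a,w)$ at radius $\lambda^*$. Now
$$v=\zeta z+\gamma Sz+(a+o(1))e_1.$$
Its component along $\nu$ is $a+o(1)$, and its orthogonal component is $-2\zeta a(0,w)+o(\zeta)$. By the choice of $\lambda^*$, Lemma 4 applies with $\alpha=a+o(1)$ and $\eta=-a(0,w)+o(1)$. The network outputs $\Phi(\tilde u_j-a^*e_1)+o(1)$, as required. ∎

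### D. A Matching Lower Bound

**Lemma 6.** *Let each column of $Z=\log_0X$ be uniform on the unit sphere, and let $Y=-X$. Consider a network with a positional encoding and $p$ distinct blocks of type $(h,s,r)$, repeated in any order. With or without truncation, its excess risk is at least*
$$t\Big(1-\frac{p(hs+r+1)+1}{d}\Big).$$

*Proof.* Let $W_j$ be spanned by $E_j$ and the columns of all $U_f^i$, $U_2$ and $l_2$. Its dimension is at most $p(hs+r+1)+1$. Let $\Pi_j$ be the orthogonal projection onto $W_j^\perp$.

Every update of token $j$ has the form $x\mapsto x\oplus b$ with $b\in W_j$. The coefficient of $x$ in this sum is $(1-c\|x\|^2+c\|x+b\|^2)/Q>0$. The maps $\log_0$ and $\pi_M$ also multiply by positive scalars. Hence $\Pi_jf_j(X)$ is a nonnegative multiple of $\Pi_jz_j$. Since the target is $-z_j$,
$$\mathbb E\|f_j(X)+z_j\|^2\ge\mathbb E\|\Pi_jz_j\|^2=1-\dim(W_j)/d.$$
Sum over $j$, and note that $\mathcal E(f_\rho)=0$. ∎

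**Remark V.4.** If the blocks must have the type $(2,1,4)$ of [1], at least $(d-1)/7$ distinct blocks are necessary. For $c=0$ this order is attained. Cycling through $d$ blocks, with block $i$ perturbing row $i$ and applying $\phi$ to it, reproduces (V.1).

### Proof of Theorem V.1

Part 3 is Lemma 6 with $p=1$. For parts 1 and 2, set surplus heads and neurons to zero. Lemmas 1 and 5, with the reduction for $d=1$ in Section III, show that the class is dense in measure.

Let $\mu$ be the law of $X$, and let $f$ be continuous with columns of norm at most an integer $M$. If a network $g$ is within $\varepsilon$ of $f$ outside a set of measure $\varepsilon$, then
$$\|\pi_Mg-f\|_{L^2(\mu)}^2\le\varepsilon^2+4tM^2\varepsilon.$$
Outputs depend continuously on the weights, so dominated convergence lets us take the weights rational. Thus the increasing union $\bigcup_n\mathcal F_n$ is dense in $L^2(\mu)$.

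Write $U=\log_0Y$ and $U_M=\pi_MU$. Let $\|\cdot\|_\rho$ and $\|\cdot\|_n$ be the population and empirical $L^2$ norms. The number of parameters is fixed, so $|\mathcal F_n|=n^{O(1)}$. For fixed $M$, the losses against $U_M$ are $O(\log^2n)$. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma give
$$\max_{f\in\mathcal F_n}\big|\,\|f-U_M\|_n-\|f-U_M\|_\rho\big|\to0\quad\text{almost surely}.$$

Fix $g\in\bigcup_n\mathcal F_n$. For large $n$ we have $\|f_n-U\|_n\le\|g-U\|_n$. The triangle inequality and the strong law of large numbers now yield, almost surely,
$$\limsup_n\|f_n-U\|_\rho\le\|g-U\|_\rho+2\|U-U_M\|_\rho.$$
There are countably many pairs $(g,M)$. Letting $M\to\infty$ and $g\to f_\rho$ proves that $\mathcal E(f_n)\to\mathcal E(f_\rho)$ almost surely. ∎

## VI. Conclusion and Future Works

**Conclusion.** The parameters of one HyT block and a positional encoding are enough for strong universal consistency. With one head of size one, the least width that permits this is $d+O(1)$, uniformly in the curvature and the sequence length. Uniform attention suffices.

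**Future Works.** The exact threshold remains open. It lies between $d-3$ and $d+3$ in the Euclidean case, and between $d-3$ and $d+91$ in general. Our networks need very many loops and very precise weights, and we make no claim about convergence rates or gradient training. It would be interesting to know whether width $d+O(1)$ still suffices when the precision is only logarithmic in the number of loops.
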